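# A short proof of the ε-subdifferential formula for composed convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Hodrea and Wanka showed that an exact formula for the ε-subdifferential of a proper function $f+g\circ h$ on a separated locally convex space holds for all points of the domain and all $\varepsilon\ge0$ if and only if a certain set built from epigraphs of conjugates is weak\* closed. Here $f$ and $g$ are proper, convex and lower semicontinuous, $g$ is $K$-increasing, and $h$ is proper, $K$-convex and star $K$-lower semicontinuous. We give a short proof under the same hypotheses, quoting only the Fenchel–Moreau theorem. We read the set in the closedness condition as a family of affine functions, and the two sides of the formula as slices of that family and of the family of all affine minorants of $f+g\circ h$.

**Key Words.** affine minorants, composed convex functions, ε-subdifferential, closedness condition, ε-optimality conditions

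## 1 Introduction

A minimization problem may have no solution, and a numerical method usually stops before reaching one. It is therefore useful to recognize the points whose value is within ε of the infimum. These are the points at which the ε-subdifferential of the objective contains zero. To apply this test, one has to express the ε-subdifferential through the data of the problem.

For objectives of the form $f+g\circ h$, which cover cone constraints and compositions with linear operators, Boţ, Hodrea and Wanka [3, Theorems 2 and 3] gave such a formula. Under the assumptions recalled in Section 3, they proved it equivalent to a closedness condition. Their sufficiency proof rests on a formula for $(f+g\circ h)^*$, which they quote from [2]. That formula, and the later general treatment of ε-subdifferentials in [1], belong to the theory of perturbation functions (see also [10] for a recent finite-dimensional account). The passage between conjugates and ε-subdifferentials is then made in [3] by three separate computations with the Fenchel–Young inequality.

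The proof given here uses one observation. The set in the closedness condition consists of the affine functions $a+c$ for which
$$a\le f,\qquad b\le g,\qquad c\le b\circ h$$
with some affine function $b$. In this form it is visibly convex, and its upper envelope is $f+g\circ h$. The three tolerances in the ε-subdifferential formula are the gaps in these three inequalities at the given point. No perturbation function, infimal convolution or lower semicontinuous hull is needed, and both implications follow from a single identity.

The ingredients have earlier sources. Describing a function by its affine minorants is the basic device of abstract convexity [9], and it is applied to sum rules in [6, 8]. The recovery of the epigraph of a conjugate from the ε-subdifferentials at one point appears in [7], and the closedness criterion for a sum of two functions is in [4]. The biconjugation on the dual space in our Theorem 1 is also the core of the conjugate formulae in [2] and in [5]. The latter paper, which is closest to this step, already avoids perturbation functions in Euclidean spaces. Our contribution is the description by the three inequalities above and the proof it yields. The theorem itself is due to the authors of [3].

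Section 2 fixes the notation. Section 3 contains the proof and derives the ε-optimality conditions. Three special cases are recorded in Section 4.

## 2 Preliminary notions and results

Let $X$ and $Y$ be real separated locally convex spaces, whose duals carry the weak\* topologies. Let $K\subseteq Y$ be a nonempty closed convex cone and $K^*=\{\lambda\in Y^*:\langle\lambda,k\rangle\ge0\ \forall k\in K\}$. We write $y\le_K z$ for $z-y\in K$, and obtain $Y^\bullet$ by adding a greatest element $\infty_Y$ to $Y$.

**Definition 1** A function $g:Y\to\overline{\mathbb R}$ is *$K$-increasing* if $y\le_K z$ implies $g(y)\le g(z)$.

**Definition 2** Let $h:X\to Y^\bullet$ and $\operatorname{dom}h=h^{-1}(Y)$. For $\lambda\in K^*$, let $(\lambda h)$ equal $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere. The map $h$ is

- *proper* if $\operatorname{dom}h\ne\emptyset$;
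- *$K$-convex* if $h(tx+(1-t)z)\le_K th(x)+(1-t)h(z)$ for all $x,z\in\operatorname{dom}h$ and $t\in[0,1]$;
- *star $K$-lower semicontinuous* if $(\lambda h)$ is lower semicontinuous for every $\lambda\in K^*$.

When $h$ has all three properties, each $(\lambda h)$ with $\lambda\in K^*$ is proper, convex and lower semicontinuous.

Let $Z$ be a separated locally convex space. We identify $(z^*,r)\in Z^*\times\mathbb R$ with the continuous affine function $a=\langle z^*,\cdot\rangle-r$, and call $a':=z^*$ its *slope*. This identification is linear. For $u:Z\to\overline{\mathbb R}$, with conjugate $u^*(z^*)=\sup_z\{\langle z^*,z\rangle-u(z)\}$, put
$$S(u)=\{a\in Z^*\times\mathbb R:\ a\le u\text{ on }Z\}=\operatorname{epi}(u^*).\tag{1}$$
This set is closed, because each evaluation $a\mapsto a(z)$ is continuous.

If $u(z)$ is finite and $\varepsilon\ge0$, then $z^*\in\partial_\varepsilon u(z)$ means, by definition, that $u(z)-\varepsilon+\langle z^*,\cdot-z\rangle\le u$. In other words,
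$$\partial_\varepsilon u(z)=\{a':\ a\in S(u),\ u(z)-a(z)=\varepsilon\}.\tag{2}$$

We quote one result [11, Theorem 2.3.3].

**Fenchel–Moreau theorem.** *If $u:Z\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous, then $u^{**}=u$ on $Z$. Equivalently, $u(z)=\sup_{a\in S(u)}a(z)$ for all $z\in Z$. In particular, $S(u)\neq\emptyset$.*

It applies also to $Z=X^*$, whose dual for the weak\* topology is $X$.

## 3 The general case

From now on we make the assumptions of [3]:

- $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous;
- $g$ is $K$-increasing, and $g(\infty_Y)=+\infty$;
- $h:X\to Y^\bullet$ is proper, $K$-convex and star $K$-lower semicontinuous;
- $\varphi:=f+g\circ h$ is finite at some point (this is what the feasibility condition in [3] ensures).

Set
$$M=\operatorname{epi}(f^*)+\bigcup_{\lambda\in K^*}\Big(\operatorname{epi}((\lambda h)^*)+(0,g^*(\lambda))\Big)\subseteq X^*\times\mathbb R,$$
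where a term with $g^*(\lambda)=+\infty$ is empty. The regularity condition is
$$(RC)\qquad M\text{ is closed.}$$

We first rewrite $M$. Let $b=(\lambda,s)\in S(g)$. For $y\in\operatorname{dom}g$, $k\in K$ and $t>0$ we have $b(y-tk)\le g(y-tk)\le g(y)$, and letting $t\to\infty$ gives $\lambda\in K^*$. With $b(\infty_Y)=+\infty$, the function $b\circ h=(\lambda h)-s$ is thus proper, convex and lower semicontinuous.

Call a triple $(a,b,c)$ *admissible* if
$$a\in S(f),\qquad b\in S(g),\qquad c\in S(b\circ h).$$
By (1), $S(b\circ h)=\operatorname{epi}((\lambda h)^*)+(0,s)$, and $b\in S(g)$ means $s\ge g^*(\lambda)$. Hence
$$M=\{a+c:\ (a,b,c)\text{ admissible}\}.\tag{3}$$
Since $a+c\le f+b\circ h\le\varphi$ for such triples, we always have $M\subseteq S(\varphi)$.

**Theorem 1** *The condition $(RC)$ holds if and only if $M=S(\varphi)$.*

**Proof.** The set $S(\varphi)$ is closed, which gives the "if" part.

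Conversely, let $M$ be closed. Admissibility is a system of linear inequalities in the unknown $(a,b,c)$: it requires $a(x)\le f(x)$ on $\operatorname{dom}f$, $b(y)\le g(y)$ on $\operatorname{dom}g$, and $c(x)\le b(h(x))$ on $\operatorname{dom}h$. So $M$ is convex by (3). Applying the Fenchel–Moreau theorem to $b\circ h$, and then to $f$ and $g$, we obtain for every $x\in X$
$$\sup_{m\in M}m(x)=\sup_{a\in S(f)}a(x)+\sup_{b\in S(g)}b(h(x))=\varphi(x).\tag{4}$$
If $h(x)=\infty_Y$, all three expressions equal $+\infty$.

The nonempty closed convex set $M$ is stable under adding $\{0\}\times\mathbb R_+$. It is therefore the epigraph of a convex lower semicontinuous function $\psi$ on $X^*$. This function is proper, since $M\subseteq S(\varphi)$ gives $\psi\ge\varphi^*>-\infty$. Now (4) reads $\psi^*=\varphi$. Hence $\psi=\psi^{**}=\varphi^*$, that is, $M=S(\varphi)$. ∎

We can now prove the main theorem of [3].

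**Theorem 2** *The condition $(RC)$ holds if and only if*
$$\partial_\varepsilon(f+g\circ h)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0\\ \varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon}}\ \bigcup_{\lambda\in K^*\cap\partial_{\varepsilon_3}g(h(x))}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}(\lambda h)(x)\big)\tag{5}$$
*for all $x\in\operatorname{dom}\varphi$ and all $\varepsilon\ge0$.*

**Proof.** Fix $x\in\operatorname{dom}\varphi$ and denote the right-hand side of (5) by $R_\varepsilon(x)$. An admissible triple has the three nonnegative gaps
$$\varepsilon_1=f(x)-a(x),\qquad\varepsilon_2=b(h(x))-c(x),\qquad\varepsilon_3=g(h(x))-b(h(x)),$$
and their sum is $\varphi(x)-(a+c)(x)$.

Apply (2) to $f$ at $x$, to $g$ at $h(x)$, and to $b\circ h$ at $x$. Recall that $\lambda=b'$ automatically lies in $K^*$, and that $b\circ h$ differs from $(\lambda h)$ by a constant. It follows that $R_\varepsilon(x)$ is the set of slopes $a'+c'$ of the admissible triples whose gaps sum to $\varepsilon$. By (3), and by (2) for $\varphi$,
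$$\begin{aligned}R_\varepsilon(x)&=\{m':\ m\in M,\ \varphi(x)-m(x)=\varepsilon\},\\ \partial_\varepsilon\varphi(x)&=\{m':\ m\in S(\varphi),\ \varphi(x)-m(x)=\varepsilon\}.\end{aligned}\tag{6}$$
An affine function $m$ is determined by its slope and the number $\varphi(x)-m(x)$, and this number is nonnegative on $S(\varphi)\supseteq M$. So the two sets in (6) agree for every $\varepsilon\ge0$ exactly when $M=S(\varphi)$. By Theorem 1, this is $(RC)$. ∎

Consider next the problem
$$(P)\qquad\inf_{x\in X}\{f(x)+g(h(x))\}.$$
For $\varepsilon\ge0$, a point $\bar x$ is an *ε-optimal solution* if $\varphi(\bar x)\le\inf\varphi+\varepsilon$. Equivalently, $\bar x\in\operatorname{dom}\varphi$ and $0\in\partial_\varepsilon\varphi(\bar x)$. The optimality conditions of [3, Theorem 4] follow at once.

**Theorem 3** *Let $\varepsilon\ge0$.*

*(a) If $(RC)$ holds and $\bar x$ is an ε-optimal solution of $(P)$, then there are $\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0$, $\lambda\in K^*$ and $x^*\in X^*$ such that*

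*(i)* $0\le g^*(\lambda)+g(h(\bar x))-\langle\lambda,h(\bar x)\rangle\le\varepsilon_3$;

*(ii)* $0\le f^*(x^*)+f(\bar x)-\langle x^*,\bar x\rangle\le\varepsilon_1$;

*(iii)* $0\le(\lambda h)^*(-x^*)+(\lambda h)(\bar x)+\langle x^*,\bar x\rangle\le\varepsilon_2$;

*(iv)* $\varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon$.

*(b) If such data exist for a point $\bar x\in X$, then $\bar x$ is an ε-optimal solution of $(P)$, whether or not $(RC)$ holds.*

**Proof.** In both parts $\bar x\in\operatorname{dom}\varphi$; in (b) this is because the expressions in (i)–(iii) are finite. For $u(z)$ finite, the quantity $u^*(z^*)+u(z)-\langle z^*,z\rangle$ is nonnegative, and it is at most $\eta$ exactly when $z^*\in\partial_\eta u(z)$. The existence of data satisfying (i)–(iv) therefore means $0\in R_\varepsilon(\bar x)$. Part (a) follows from Theorem 2. Part (b) follows from (6) and $M\subseteq S(\varphi)$. ∎

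**Remark 1** The conjugate formula of [2], quoted as Theorem 1 in [3], was not used above, and it follows from our Theorem 1. Indeed, $(p^*,r)\in M$ if and only if $g^*(\lambda)+f^*(x^*)+(\lambda h)^*(p^*-x^*)\le r$ for some $\lambda\in K^*$ and $x^*\in X^*$. So $M=\operatorname{epi}(\varphi^*)$, and hence $(RC)$, is equivalent to
$$\varphi^*(p^*)=\min_{\lambda\in K^*,\,x^*\in X^*}\{g^*(\lambda)+f^*(x^*)+(\lambda h)^*(p^*-x^*)\}\qquad\forall p^*\in X^*.$$

**Remark 2** The proof of Theorem 2 shows that $(RC)$ already follows if (5) holds for all $\varepsilon\ge0$ at a single point of $\operatorname{dom}\varphi$. This is also implicit in [3].

The value $\varepsilon=0$ cannot be omitted. Take $X=Y=\mathbb R$, $K=\mathbb R_+$ and $h(x)=x$. Let $g$ be the indicator function of $(-\infty,0]$, and let $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=+\infty$ otherwise. Then $\operatorname{dom}\varphi=\{0\}$, $S(\varphi)=\mathbb R\times[0,\infty)$ and $M=\mathbb R\times(0,\infty)$. By (6), formula (5) holds for every $\varepsilon>0$, although $M$ is not closed.

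## 4 Special cases

We keep the assumptions of Section 3 and recover the three particular formulae of [3]. All tolerances $\varepsilon_i$ below are nonnegative.

### 4.1 Composition with a linear operator

Let $K=\{0\}$ and let $h=A:X\to Y$ be linear and continuous, with adjoint $A^*$. Then $\operatorname{epi}((\lambda h)^*)=\{A^*\lambda\}\times\mathbb R_+$ and $\partial_{\varepsilon_2}(\lambda h)(x)=\{A^*\lambda\}$. Since ε-subdifferentials grow with ε, we can absorb $\varepsilon_2$ into $\varepsilon_1$, and Theorem 2 takes the following form.

**Corollary 1** *The set $\operatorname{epi}(f^*)+\{(A^*\lambda,s):(\lambda,s)\in\operatorname{epi}(g^*)\}$ is closed if and only if, for all $x\in\operatorname{dom}(f+g\circ A)$ and $\varepsilon\ge0$,*
$$\partial_\varepsilon(f+g\circ A)(x)=\bigcup_{\varepsilon_1+\varepsilon_3=\varepsilon}\big(\partial_{\varepsilon_1}f(x)+A^*\partial_{\varepsilon_3}g(Ax)\big).$$

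### 4.2 The case $f\equiv0$

Here $\operatorname{epi}(f^*)=\{0\}\times\mathbb R_+$ and $\partial_{\varepsilon_1}f(x)=\{0\}$. We absorb $\varepsilon_1$ into $\varepsilon_2$.

**Corollary 2** *The set $\bigcup_{\lambda\in K^*}\big(\operatorname{epi}((\lambda h)^*)+(0,g^*(\lambda))\big)$ is closed if and only if, for all $x\in\operatorname{dom}(g\circ h)$ and $\varepsilon\ge0$,*
$$\partial_\varepsilon(g\circ h)(x)=\bigcup_{\varepsilon_2+\varepsilon_3=\varepsilon}\ \bigcup_{\lambda\in K^*\cap\partial_{\varepsilon_3}g(h(x))}\partial_{\varepsilon_2}(\lambda h)(x).$$

### 4.3 The cone-constrained problem

Let $g=\delta_{-K}$ be the indicator function of $-K$, so that $(P)$ minimizes $f$ subject to $h(x)\in-K$. Then $g^*=\delta_{K^*}$. For feasible $x$, we have $\lambda\in\partial_{\varepsilon_3}g(h(x))$ exactly when $\lambda\in K^*$ and $-\langle\lambda,h(x)\rangle\le\varepsilon_3$. We eliminate $\varepsilon_3$ from (5).

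**Corollary 3** *The set $\operatorname{epi}(f^*)+\bigcup_{\lambda\in K^*}\operatorname{epi}((\lambda h)^*)$ is closed if and only if, for all $x\in\operatorname{dom}f$ with $h(x)\in-K$ and all $\varepsilon\ge0$,*
$$\partial_\varepsilon(f+\delta_{-K}\circ h)(x)=\bigcup_{\lambda\in K^*}\ \bigcup_{\varepsilon_1+\varepsilon_2\le\varepsilon+\langle\lambda,h(x)\rangle}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}(\lambda h)(x)\big).$$

## 5 Conclusions

Under the hypotheses of [3], the closedness condition and the ε-subdifferential formula both say that every continuous affine minorant of $f+g\circ h$ has the form $a+c$ with $a\le f$, $b\le g$ and $c\le b\circ h$. For the closedness condition this follows from the Fenchel–Moreau theorem. For the formula it follows from the definition of the ε-subdifferential. The conjugate formula and the ε-optimality conditions are consequences of the same statement.

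## References

[1] R. I. Boţ, S.-M. Grad, *Lower semicontinuous type regularity conditions for subdifferential calculus*, Optimization Methods and Software 25 (1), pp. 37–48, 2010.

[2] R. I. Boţ, S.-M. Grad, G. Wanka, *Generalized Moreau–Rockafellar results for composed convex functions*, Optimization 58 (7), pp. 917–933, 2009.

[3] R. I. Boţ, I. B. Hodrea, G. Wanka, *ε-optimality conditions for composed convex optimization problems*, Preprint 2007-15, Chemnitz University of Technology; Journal of Approximation Theory 153, pp. 108–121, 2008. Theorem numbers refer to the preprint.

[4] R. S. Burachik, V. Jeyakumar, *A new geometric condition for Fenchel's duality in infinite dimensional spaces*, Mathematical Programming 104, pp. 229–233, 2005.

[5] J. V. Burke, T. Hoheisel, Q. V. Nguyen, *A study of convex convex-composite functions via infimal convolution with applications*, arXiv:1907.08318, 2019.

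[6] R. Díaz Millán, N. Sukhorukova, J. Ugon, *Variational properties of the abstract subdifferential operator*, arXiv:2206.02565, 2022.

[7] V. Jeyakumar, *Asymptotic dual conditions characterizing optimality for infinite convex programs*, Journal of Optimization Theory and Applications 93, pp. 153–165, 1997.

[8] V. Jeyakumar, A. M. Rubinov, Z. Y. Wu, *Generalized Fenchel's conjugation formulas and duality for abstract convex functions*, Journal of Optimization Theory and Applications 132, pp. 441–458, 2007.

[9] A. M. Rubinov, *Abstract convexity and global optimization*, Kluwer Academic Publishers, 2000.

[10] J. P. Vielma, *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843, 2026.

[11] C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, 2002.
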